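# How many rounds does bucketed regression need? Sharp exponents with heavy tails, outliers & unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Median-of-means methods for regression split the sample into $K$ buckets of size $B$ and repeatedly ask every bucket for a short message. We determine how many such rounds are needed when the buckets are small. The feature vector in $\mathbb R^p$ is $L^4$–$L^2$ hypercontractive with constant $L$, and its covariance is unknown with condition number at most $\kappa$. The noise may depend on the features, and a quarter of the buckets may be corrupted. Suppose that $3B/(L^4p)\to\alpha\in(0,1)$, that $K$ outgrows every power of $\log p$, and that messages have $s$ bits, where $p\log^3p\le s\le p^2/K^R$. We prove that the minimax squared $\ell_2$-error after $R$ rounds is
$$K^{-\min\{1,R\gamma\}+o(1)},$$
where $\gamma=\gamma(\alpha,\kappa)$ is an explicit ratio of elliptic integrals. The full-sample rate is attained up to a constant when $R>1/\gamma$, and is missed by a power of $K$ when $R<1/\gamma$. The threshold $1/\gamma$ is of order $\sqrt\kappa$. The lower bound holds for arbitrary interactive protocols on iid data.

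## 1 Introduction

A common way to protect least squares from heavy tails and outliers is to cut the sample into buckets, compute a statistic on each, and combine the answers by a median. Oliveira, Rico and Thompson [14] take this route when the covariance is unknown and the noise depends on the features. Their estimator starts from a median of bucket least-squares fits. It then makes about $\kappa^4$ descent steps, up to logarithms, each of which asks every bucket for vectors in $\mathbb R^p$.

In [14] the number $K$ of buckets is set by the confidence level and the number of outliers, with no reference to $p$. A bucket can therefore hold fewer than $p$ points, in which case its least-squares fit is not even unique. This suggests a question. *How many times must such buckets be consulted to reach the optimal rate, and what is the best accuracy after a given number of rounds?* We answer it when the bucket size is proportional to $p$.

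a) *Exact exponent.* Each round multiplies the minimax squared error by $K^{-\gamma+o(1)}$, until the full-sample rate $p/n\asymp1/K$ is reached. The number $\gamma$ is a harmonic measure in a slit disc.

b) *Exact number of rounds.* The threshold $1/\gamma$ does not grow with $K$, $n$ or $p$. For example, take $L^4=3$ (the Gaussian value), buckets of $p/2$ points and $\kappa=100$. Then $\gamma\approx0.151$, so seven rounds suffice and six do not.

c) *Unrestricted protocols.* In the lower bound, a message may be any function of the bucket's data and of all earlier messages. The same data may be reused in every round.

d) *Heavy tails and outliers.* The upper bound needs only four moments of the features, and it tolerates an adversary who sees the clean sample. At the level of exponents, outliers cost nothing and heavy tails divide the bucket size by exactly $L^4/3$.

### 1.1 Related work

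Medians of bucket least-squares fits go back to Minsker [12] and Hsu and Sabato [9]. Their guarantees need buckets larger than the dimension. Dobriban and Sheng [6, 7] compute the risk of averaged least-squares and ridge fits when $B$ is proportional to $p$. These works analyze particular estimators.

Multi-round methods include [18, 22] and, with corrupted buckets, [14, 21]. When $B<p$, the available guarantees reduce the error by a constant factor per round. With acceleration, they reach the rate $p/n$ after an order of $\sqrt\kappa\log K$ rounds. We remove the factor $\log K$ and find the exact value of what remains.

The closest lower bound is due to Arjevani and Shamir [1]. They show that the number of rounds must grow like the square root of a condition number. Their multi-round bound restricts the iterates by a span condition, and their local objectives are chosen adversarially. Lower bounds for matrix–vector queries appear in [4, 19]. For iid data and arbitrary messages, the bounds of [2, 3, 8] count bits, and they give nothing beyond $p/n$ once each bucket may send about $p$ bits. We know of no earlier sharp lower bound on the number of rounds in this setting.

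We borrow several ideas.

- Unbiased estimation of polynomials in the covariance, by products over distinct sample points, is used by Robins et al. [16] and by Kong and Valiant [10]. The error bound in [10] loses a factor $d^{O(d)}$ at degree $d$, while we need the exact exponential rate in $d$.
- Eigenvalue truncation is from Minsker [13], and the directional median follows Lugosi and Mendelson [11].
- Robust estimation of products $\Sigma v$, without estimating $\Sigma$, is the second stage of [14].
- Combining the Fisher information of a transcript with the van Trees inequality is due to Barnes, Han and Özgür [2].
- Geometric growth of the overlap with a planted spike drives the bounds of [19]. Minimax exponents arise from analytic continuation in [15].

The main new step is Proposition 6.3, which bounds the Fisher information after one round in terms of the information before it.

### 1.2 Framework

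Let $(y,x)\in\mathbb R\times\mathbb R^p$ be a square-integrable pair with $x$ centered and $\Sigma:=\mathbb E[xx^\top]$. Let $b^*$ minimize $\mathbb E(y-\langle x,b\rangle)^2$. Then $\xi:=y-\langle x,b^*\rangle$ satisfies $\mathbb E[\xi x]=0$.

**Assumption 1 (Heavy tails).** For all $u\in\mathbb R^p$, $\mathbb E\langle x,u\rangle^4\le L^4(\mathbb E\langle x,u\rangle^2)^2$. Moreover,
$$\kappa^{-1}I\preceq\Sigma\preceq I,\qquad \Xi:=\mathbb E[\xi^2xx^\top]\preceq I,\qquad \|b^*\|\le1 .$$

**Assumption 2 (Adversarial contamination).** An iid sample of size $n=KB$ is split into $K$ buckets of size $B$. An adversary inspects it and replaces the contents of at most $K/4$ buckets.

Assumption 2 covers $\epsilon n\le K/4$ arbitrary outliers. We take $L^4\ge3$, since by (16) below no distribution satisfies Assumption 1 for a fixed $L^4<3$ and large $p$.

In each round of an *$R$-round protocol*, all buckets simultaneously send $s$ bits. A message may depend on the sender's data, on all messages of earlier rounds and on random seeds. The estimate $\hat b$ is a function of the messages and the seeds. Define
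$$\mathcal R_R:=\inf_{\text{protocols}}\ \sup_{\text{distributions, adversaries}}\mathbb E\|\hat b-b^*\|^2 .$$
For $\alpha\in(0,1)$ and $\kappa>1$, put $\omega:=\sqrt\alpha\,(1-1/\kappa)$ and
$$\gamma:=\frac{\Phi_\omega(\sqrt\alpha)}{\Phi_\omega(1)}\in(0,1),\qquad\text{where}\quad \Phi_\omega(w):=\int_\omega^w\frac{dt}{\sqrt{t(t-\omega)(1-\omega t)}} .\tag{1}$$

**Theorem 1.1.** *Grant Assumptions 1 and 2. Fix $L^4\ge3$, $\kappa>1$, $\alpha\in(0,1)$ and $R\in\mathbb N$. Let $p\to\infty$ with*
$$\frac{3B}{L^4p}\to\alpha,\qquad \frac{\log K}{\log\log p}\to\infty,\qquad p\log^3p\le s\le\frac{p^2}{K^R}.\tag{2}$$
*Then*
$$\mathcal R_R=K^{-\min\{1,R\gamma\}+o(1)} .$$
*If $R\gamma>1$, then $\mathcal R_R\asymp p/n$.*

*The upper bounds hold with probability $1-e^{-cK}$, and for them the condition $s\le p^2/K^R$ can be replaced by $K\le p$. The lower bound holds without outliers. When $L^4=3$, it holds for jointly Gaussian $(y,x)$.*

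Condition (2) allows $K=p^{c}$ and $s=p^{1+c'}$ whenever $c,c'>0$ and $Rc+c'\le1$. Write $\mathbf K(\cdot)$ for the complete elliptic integral of the first kind as a function of its modulus. Then $\Phi_\omega(1)=\mathbf K(\sqrt{1-\omega^2})$, and (1) gives
$$\frac1\gamma\sim\frac12\,\mathbf K\big(\sqrt{1-\alpha}\big)\sqrt{(1-\alpha)\kappa}\qquad(\kappa\to\infty).$$

*Remark 1.* We make no claim about running time. We do not determine the exponent when $K^Rs\gg p^2$ and $R\gamma<1$. When $R\gamma=1$, the risk is determined only up to a factor $K^{o(1)}$.

## 2 Notation

### 2.1 Basic notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_{L^2}:=(\mathbb E\|Y\|^2)^{1/2}$. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on parameters declared fixed. The dimension $p$ is always large enough. For a random vector $F\in\mathbb C^p$, set
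$$\mathsf T(F):=\mathbb E\|F\|^2,\qquad \mathsf O(F):=\|\mathbb E FF^*\| .$$

For $Y_1,\dots,Y_K\in\mathbb R^p$, let $\operatorname{Med}(Y_1,\dots,Y_K)$ minimize $\mu\mapsto\sup_{\|u\|=1}|\operatorname{med}_k\langle u,Y_k\rangle-\langle u,\mu\rangle|$. Suppose that, for every unit $u$, more than half of the indices satisfy $|\langle u,Y_k-\mu\rangle|\le r$. Then the triangle inequality gives
$$\|\operatorname{Med}(Y_1,\dots,Y_K)-\mu\|\le2r.\tag{3}$$

### 2.2 Some potential-theoretic notions

Let $E:=[1/\kappa,1]$. For $\rho>1$ and a polynomial $P$, write
$$\|P\|_E:=\max_E|P|,\qquad\|P\|_\rho:=\max_{|z-1|=\rho}|P(z)| .$$
Let $h_\rho$ be the harmonic function on $\{|z-1|<\rho\}\setminus E$ with boundary values $0$ on $E$ and $1$ on the circle. The next three lemmas are proved in the Appendix.

**Lemma 2.1.** *For real $z\in(1-\rho,1/\kappa)$ and $\omega=(1-1/\kappa)/\rho$, we have $h_\rho(z)=\Phi_\omega((1-z)/\rho)/\Phi_\omega(1)$. In particular, $h_\rho(z)$ is continuous in $(\rho,z)$, and $\gamma=h_{1/\sqrt\alpha}(0)$.*

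**Lemma 2.2 (Extremal polynomial).** *For each $\gamma'\in(0,\gamma)$ there are $\rho>1/\sqrt\alpha$, $\beta>1$ and a real polynomial $f$ with*
$$f(0)=1,\qquad\|f\|_E\le\beta^{-\gamma'},\qquad\|f\|_\rho\le\beta^{1-\gamma'}.$$

**Lemma 2.3 (Dual weights).** *Fix $\eta\in(0,1)$ and $\rho>1+\eta$. For every small $\varepsilon>0$ there are $J\lesssim\log(1/\varepsilon)$, nodes $\delta_1,\dots,\delta_J\in(0,1-1/\kappa]$ and reals $c_1,\dots,c_J$ such that*
$$\sum_i\frac{|c_i|}{\delta_i}\le2,\qquad\Big|\sum_ic_i\delta_i^j\Big|\le2\varepsilon\rho^{j+2}\quad(j\ge0),\qquad\sum_i\frac{c_i\delta_i}{1+\eta-\delta_i}\ge\frac12\varepsilon^{h_\rho(-\eta)} .$$

## 3 Concentration bounds

> In this section the sample is clean, $K\le p$, $3B/(L^4p)\to\alpha$, and $\rho>1/\sqrt\alpha$ is fixed. Lemmas 3.1 and 3.2 and Proposition 3.3 are proved in the Appendix.

### 3.1 Some general bounds

The first lemma is the usual uniform median-of-means bound, as in [11, 14].

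**Lemma 3.1.** *Let $Y_1,\dots,Y_K$ be iid in a Euclidean space, let $\mathcal U$ be a bounded symmetric subset of that space, and let $\epsilon_k$ be independent random signs. Suppose that*
$$\sup_{u\in\mathcal U}\mathbb E|\langle u,Y_1\rangle|+\frac1K\mathbb E\sup_{u\in\mathcal U}\sum_k\epsilon_k\langle u,Y_k\rangle\le r .$$
*Then, with probability at least $1-e^{-K/200}$, every $u\in\mathcal U$ satisfies $|\langle u,Y_k\rangle|\le40r$ for all but at most $K/10$ indices.*

The constant $L^4/3$ comes from the next lemma.

**Lemma 3.2.** *Let $Z_1,\dots,Z_B$ be iid. Let $w_i=w(Z_i)\in\mathbb R^p$ satisfy $\mathbb Ew_iw_i^\top=I$ and $\mathbb E\langle w_i,u\rangle^4\le L^4\|u\|^4$, and put $D_i:=w_iw_i^\top-I$. Suppose that each $F_i\in\mathbb C^p$ is a sum of square-integrable functions, each depending on at most $d$ of the variables and not on $Z_i$. Then $F:=\sum_iD_iF_i$ satisfies*
$$\mathsf T(F)\le L^4\sum_i\Big[\frac{p+1}3\big(\mathsf T(F_i)+\mathsf O(F_i)\big)+d\sqrt p\,\mathsf T(F_i)\Big],\qquad\mathsf O(F)\le(d+1)L^4\sum_i\mathsf T(F_i).$$

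### 3.2 Concentration bounds for bucket polynomials

Let $P(z)=\sum_{j\le d}a_jz^j$ be a real polynomial, and let $g_i=g(y_i,x_i)\in\mathbb R^p$. Define
$$Y_k[P,g]:=\sum_{j\le d}a_j\operatorname*{avg}_{i_0,\dots,i_j}\,(x_{i_j}x_{i_j}^\top)\cdots(x_{i_1}x_{i_1}^\top)\,g_{i_0},$$
where the average is over ordered tuples of distinct points of bucket $k$. Its mean is $P(\Sigma)\mathbb Eg$.

**Proposition 3.3.** *If $d\lesssim\log p$ and $\mathbb Egg^\top\preceq\sigma^2I$, then $\operatorname{Cov}(Y_k[P,g])\preceq C\sigma^2\|P\|_\rho^2\,I/p$.*

We use two choices of $g$. The choice $g=yx$ gives a vector $Y_k[P]$ with mean $P(\Sigma)\Sigma b^*$. A constant $g=v$ gives $M_k[P]v$, where $M_k[P]$ is a matrix with mean $P(\Sigma)$. This matrix is symmetric, because reversing a tuple transposes the product. Let $\bar M_k[P]$ be obtained by clipping its eigenvalues to $[-\lambda,\lambda]$, where $\lambda:=\sqrt K\|P\|_\rho$.

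**Corollary 3.4.** *Let $\deg P\lesssim\log p$ and $r:=\|P\|_\rho/\sqrt K$, and let $v_0$ be a deterministic vector. With probability at least $1-3e^{-K/200}$, for all unit $u,v$, each of the following holds for all but at most $K/10$ buckets:*
$$|\langle u,Y_k[P]-P(\Sigma)\Sigma b^*\rangle|\le Cr,\tag{4}$$
$$|\langle u,(\bar M_k[P]-P(\Sigma))v_0\rangle|\le Cr\|v_0\|,\tag{5}$$
$$|\langle u,(\bar M_k[P]-P(\Sigma))v\rangle|\le Cr\log p.\tag{6}$$

*Proof.* We check the hypothesis of Lemma 3.1 in each case. For $g=yx$ we may take $\sigma^2=2(L^4+1)$. By Proposition 3.3, the two terms of the hypothesis are at most $C\|P\|_\rho/\sqrt p\le Cr$ and $Cr$. This proves (4).

Write $M=M_k[P]$. Since $\|P(\Sigma)\|\le\|P\|_\rho$, Proposition 3.3 gives $\mathbb E\bar M^2\preceq\mathbb EM^2\preceq C\|P\|_\rho^2I$. Clipping moves a real number $z$ by at most $z^2/\lambda$. Hence
$$\mathbb E|\langle u,(M-\bar M)v\rangle|\le\lambda^{-1}\mathbb E\big[\|Mu\|\|Mv\|\big]\le Cr,$$
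and so $\mathbb E|\langle u,(\bar M-P(\Sigma))v\rangle|\le Cr$. The Rademacher term for (5) is at most $Cr\|v_0\|$, by the bound on $\mathbb E\bar M^2$. For (6), the matrix Bernstein inequality [20, Theorem 6.1.1] gives
$$\mathbb E\Big\|\sum_k\epsilon_k(\bar M_k-P(\Sigma))\Big\|\lesssim\|P\|_\rho\sqrt{K\log p}+\lambda\log p\lesssim Kr\log p.\qquad\blacksquare$$

## 4 Master algorithm

> **Set-up 1.** Fix $\gamma'\in(0,\gamma)$ with $R\gamma'\ne1$, and take $\rho,\beta,f$ from Lemma 2.2. Put $f_0(z):=(1-f(z)^R)/z$. Let $\ell$ be the largest integer with $\beta^\ell\le\sqrt K/\log p$.

We use the telescoping series
$$b^*=\sum_{j\ge0}f(\Sigma)^{Rj}f_0(\Sigma)\Sigma b^* .$$
The terms are estimated in parallel, and the power $Rj$ is spread evenly over the $R$ rounds. Large terms then involve only polynomials of low degree, which have small variance.

**Algorithm 1** (`Multiscale-Regression`).

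1. In round 1, for each $0\le j\le\ell$, bucket $k$ sends $Y_k[f^jf_0]$. Let $\hat v_{j,1}$ be the $\operatorname{Med}$ of the $K$ answers.
2. In round $t=2,\dots,R$, for each $0\le j\le\ell$, bucket $k$ sends $\bar M_k[f^j]\hat v_{j,t-1}$. Let $\hat v_{j,t}$ be the $\operatorname{Med}$ of the $K$ answers.
3. Return the projection $\hat b$ of $\sum_{j\le\ell}\hat v_{j,R}$ onto the unit ball.

Before it is sent, each coordinate is clipped to $[-p^2,p^2]$ and rounded to a multiple of $p^{-R-2}$. A message therefore has $O(p\log^2p)\le s$ bits.

**Theorem 4.1.** *Grant Assumptions 1 and 2, the first two conditions in (2), and $K\le p$. With probability at least $1-e^{-cK}$,*
$$\|\hat b-b^*\|^2\lesssim\frac1K+\Big(\frac{\log^2p}K\Big)^{R\gamma'} .$$

*Proof.* Define
$$v_{j,t}:=f(\Sigma)^{jt}(I-f(\Sigma)^R)b^*,\qquad e_{j,t}:=\|\hat v_{j,t}-v_{j,t}\|,\qquad r_j:=\frac{\beta^{(1-\gamma')j}}{\sqrt K}.$$
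Then $\|v_{j,t}\|\le2\beta^{-\gamma'jt}$, and $r_j\log p\le\beta^{-\gamma'j}$ for $j\le\ell$.

Apply Corollary 3.4 to the clean sample, for the polynomials $f^jf_0$ and $f^j$ and the deterministic vectors $v_{j,t}$. We also have $\mathbb E\|Y_k[f^jf_0]\|^2\lesssim K$. By Markov's and Hoeffding's inequalities, for each $j$ at most $K/10$ clean first-round vectors are clipped, except with probability $e^{-cK}$. All these events hold together with probability $1-e^{-cK}$. On their intersection we prove by induction on $t$ that
$$e_{j,t}\lesssim\beta^{(1-t\gamma')j}/\sqrt K.\tag{7}$$
The rounding error is at most $p^{-R-1}$, which is smaller than the right side of (7).

Let $t=1$ and fix a unit $u$. Discard the buckets that are corrupted, are clipped, or violate (4). They form a fraction at most $\frac14+\frac1{10}+\frac1{10}<\frac12$. So (3) gives (7).

Let $t\ge2$. By induction $\|\hat v_{j,t-1}\|\lesssim1$, so clean answers have norm $O(K)$ and are not clipped. Apply (5) to $v_{j,t-1}$ and (6) to $\hat v_{j,t-1}-v_{j,t-1}$. The latter vector depends on the data and on the adversary, which is allowed because (6) is uniform in $v$. Again fewer than half of the buckets are discarded, and (3) yields
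$$\|\hat v_{j,t}-f(\Sigma)^j\hat v_{j,t-1}\|\lesssim r_j\|v_{j,t-1}\|+r_je_{j,t-1}\log p+p^{-R-1}.$$
Thus $e_{j,t}\lesssim\beta^{-\gamma'j}e_{j,t-1}+\beta^{(1-t\gamma')j}/\sqrt K$, which proves (7).

Finally, $b^*-\sum_{j\le\ell}v_{j,R}=f(\Sigma)^{R(\ell+1)}b^*$ has norm at most $(\log p/\sqrt K)^{R\gamma'}$. Summing (7) over $j\le\ell$, with $t=R$, gives at most $C(K^{-1/2}+K^{-R\gamma'/2})$. ∎

## 5 Hard instance & probabilistic arguments

> **Set-up 2.** Assume (2). Fix $\eta>0$ so small that $(2\kappa+1)\eta\le\kappa-1$ and $\rho:=((1+3\eta)\alpha)^{-1/2}>1+\eta$. Put $\gamma_\eta:=h_\rho(-\eta)<1$ and $\varepsilon:=K^{-R/2}$. Take $J,\delta_i,c_i$ from Lemma 2.3, so that $J\lesssim\log K$. Define
> $$N:=\lceil(1+\eta)\alpha p\rceil,\qquad q:=p-J-1,\qquad a:=N/q,\qquad\lambda_i:=\frac{(1-\delta_i)(1-a\delta_i)}{\delta_i}.$$
> Then $a\to(1+\eta)\alpha<1$ and $c\le\lambda_i\le1/\delta_i$. Put $\Delta:=\operatorname{diag}(\delta_i)$, $\Lambda:=\operatorname{diag}(\lambda_i)$ and $v:=J^{-1/2}(1,\dots,1)\in\mathbb R^J$.

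Draw $U=(u_1,\dots,u_J)\in\mathbb R^{p\times J}$ from the density
$$\pi(U)\propto\det(I+G)^{-N/2}\exp\Big(-\frac q2\sum_i\lambda_i\|u_i\|^2\Big),\qquad G:=U^\top U .$$
Given $U$, draw the following independently:

- a vector $m\sim\mathcal N(Uv,I/p)$;
- for each $k\le K$, a matrix $X_k\in\mathbb R^{N\times p}$ with iid rows $\mathcal N(0,(I+UU^\top)^{-1})$;
- for each $k\le K$, a standard Gaussian matrix $H_k\in\mathbb R^{N\times p}$.

As a function of $U$, the likelihood of $X_k$ is proportional to $\det(I+G)^{N/2}\exp(-\|X_kU\|_F^2/2)$. The determinant cancels against the prior. Hence, given $X_k$ alone, the columns of $U$ are independent and
$$u_i\sim\mathcal N(0,C_i),\qquad C_i:=(X_k^\top X_k+q\lambda_iI)^{-1}.\tag{8}$$

**Lemma 5.1 (Gram matrix).** *Let $G_*:=\Delta(I-\Delta)^{-1}$, so that $\|G_*\|\le\kappa-1$. Then $\mathbb E\|G-G_*\|^2\lesssim J^2/p$ and $\mathbb P(\|G-G_*\|>\eta^2)\le e^{-cp}$.*

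*Proof.* Passing from $U$ to $G$ introduces the Wishart Jacobian $(\det G)^{q/2}$. Write $\mathsf D(A,A'):=\mathsf{KL}(\mathcal N(0,A)\,\|\,\mathcal N(0,A'))$ and $\mathsf D:=\mathsf D(G,G_*)$. Since $q\Lambda=qG_*^{-1}-N(I+G_*)^{-1}$, the density of $G$ is proportional to
$$\exp\big(-q\mathsf D+N\,\mathsf D(I+G,I+G_*)\big).$$
By data processing, this lies between $e^{-q\mathsf D}$ and $e^{-(q-N)\mathsf D}$. With $\vartheta:=(1-a)/2$, we get
$$\mathbb Ee^{\vartheta q\mathsf D}\le\frac{\int e^{-\vartheta q\mathsf D}\,dG}{\int e^{-q\mathsf D}\,dG}\le\vartheta^{-J^2}.$$
For the last step, substitute $G=G_*+\vartheta(G'-G_*)$ in the denominator, restrict to $G'\succ0$, and use that $\mathsf D$ is convex in $G$ and vanishes at $G_*$. Finally, $\mathsf D\ge c\min\{\|G-G_*\|,\|G-G_*\|^2\}$. Both claims follow from Markov's inequality. ∎

A *reduced protocol* is a deterministic $R$-round protocol with $s$-bit messages in which $m$ is public and bucket $k$ holds
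$$\tilde X_k:=X_k+\sqrt\eta H_k .$$
Define $\psi\in\mathbb R^J$ by $\psi_i:=v_i\delta_i/(1+\eta-\delta_i)$. Let $\mathcal B$ be the infimum of $\mathbb E\|\hat u-U\psi\|^2$ over reduced protocols with output $\hat u$.

**Lemma 5.2 (Reduction).** *We have $\mathcal B\lesssim\mathcal R_R+J^2/p$, even if $\mathcal R_R$ is defined without outliers.*

*Proof.* **STEP 1: Gaussian pairs.** For each of its rows $\tilde x$, a bucket draws $y\sim\mathcal N(0,1)$ and forms $x:=\tilde x+\eta ym$. Given $(U,m)$, the pairs $(y,x)$ are iid centered Gaussian, with
$$\Sigma=(I+UU^\top)^{-1}+\eta I+\eta^2mm^\top,\qquad\mathbb E[yx]=\eta m .$$
By Woodbury's identity, their regression vector is
$$b=\frac{\eta\,\bar m}{1+\eta+\eta^2\langle m,\bar m\rangle},\qquad\bar m:=m+U\big((1+\eta)I+\eta G\big)^{-1}U^\top m.\tag{9}$$
Since $b^\top\Sigma b\le\mathbb Ey^2=1$, we always have $\|b\|^2\le1/\eta$.

Let $\mathcal E:=\{\|G-G_*\|\le\eta^2,\ \|m\|^2\le\kappa+1\}$. By Lemma 5.1 and Gaussian concentration, $\mathbb P(\mathcal E^c)\le e^{-cp}$. On $\mathcal E$, the spectrum of $\Sigma$ lies between $1/\kappa+\eta-\eta^2$ and $\bar\lambda:=1+\eta+\eta^2(\kappa+1)$. By the choice of $\eta$, it lies in $[\bar\lambda/\kappa,\bar\lambda]$.

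**STEP 2: Thinning.** Let $\tau:=L^4/3$, and let $\chi$ be an independent Bernoulli$(1/\tau)$ variable. Consider the pair $\chi\sqrt\tau\,(c_0y,\bar\lambda^{-1/2}x)$. Its feature has covariance $\Sigma/\bar\lambda$ and kurtosis $3\tau=L^4$ in every direction. Its regression vector is $c_0\bar\lambda^{1/2}b$, and $\Xi\preceq\tau c_0^2I$. For a small constant $c_0$, it satisfies Assumption 1 on $\mathcal E$.

Among $B$ such pairs, more than $N$ are nonzero with probability at most $e^{-cp}$, because $B/\tau\sim\alpha p$. So the buckets can simulate any regression protocol, except with probability $Ke^{-cp}$. We may assume that its output lies in the unit ball. This gives an estimate of $b$ with mean squared error $O(\mathcal R_R+e^{-cp})$.

**STEP 3: From $b$ to $U\psi$.** By Lemma 5.1, the triple $(G,U^\top m,\|m\|^2)$ is within $O(J/\sqrt p)$ of $(G_*,G_*v,1+v^\top G_*v)$ in $L^2$. On $\mathcal E$, the coefficients of $m$ and $U$ in (9) are Lipschitz functions of this triple. Moreover, $((1+\eta)I+\eta G_*)^{-1}G_*v=\psi$. The event $\mathcal E^c$ contributes an exponentially small amount. Hence
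$$\|b-\zeta(m+U\psi)\|_{L^2}\lesssim J/\sqrt p$$
for a deterministic $\zeta\asymp1$. Since $m$ is public, an estimate of $b$ yields one of $U\psi$. The auxiliary randomness is independent of $(U,m,X_k,H_k)$, so it can be fixed without increasing the average error. ∎

## 6 Information recursion & lower bound

> In this section we work within Set-up 2 and fix a reduced protocol. Its transcript after $t$ rounds is denoted by $\Pi_t$.

### 6.1 The score of a transcript

Given $m$, each value of $\Pi_t$ corresponds to a product event $\bigcap_k\{\tilde X_k\in A_{k,t}\}$. The set $A_{k,t}$ consists of the inputs consistent with the messages of bucket $k$. It is determined by $m$, by $\Pi_{t-1}$ and by the message of bucket $k$ in round $t$.

With this set frozen, let $\ell_{k,t}(U):=\mathbb P(\tilde X_k\in A_{k,t}\mid U)$. The score of $X_k$ is
$$S_k:=NU(I+G)^{-1}-X_k^\top X_kU .$$
It is centered given $U$. The rows of $X_k$ and of $X_kU$ have covariance at most $I$, so each moment of $\|S_k\|_F$ is bounded by a power of $p$, uniformly in $U$. In particular, $\ell_{k,t}$ is a bounded smooth function with bounded gradient. Together with the Gaussian decay of $\pi$ and of (8), this justifies the integrations by parts below. Define
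$$W_{k,t}:=\nabla\log\ell_{k,t}(U)=\mathbb E[S_k\mid U,m,\Pi_t],\qquad W_0:=p(m-Uv)v^\top .$$
Here $W_{k,0}=0$, and $W_0$ is the score of $m$.

Given $(U,m,\Pi_t)$, the pairs $(X_k,H_k)$ are still independent. For $k\ne k'$ and $\theta\in\mathbb R^J$, it follows that
$$\mathbb E\langle W_{k,t}\theta,W_{k',t}\theta\rangle=\mathbb E\langle S_k\theta,S_{k'}\theta\rangle=0 .$$
Also $\mathbb E[W_{k,t}\mid U,m]=0$. Therefore
$$\mathcal I_t(\theta)^2:=\frac1{p^2}\Big\|\Big(W_0+\sum_kW_{k,t}\Big)\theta\Big\|_{L^2}^2=\langle v,\theta\rangle^2+\frac1{p^2}\sum_k\|W_{k,t}\theta\|_{L^2}^2 .\tag{10}$$
This is the normalized Fisher information of $(m,\Pi_t)$ for the perturbations $U\mapsto U+h\theta^\top$, $h\in\mathbb R^p$.

### 6.2 One bucket in one round

Fix $k$ and $t\ge1$, and write $X=X_k$ and $H=H_k$. Let $\mathcal G:=\sigma(X,H,m,\Pi_{t-1})$. It contains everything bucket $k$ knows when it speaks in round $t$.

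Let $\Gamma$ be the conditional mean of $H$ given $\Pi_t$ and all of $U$, $m$, $(X_{k'})_{k'\le K}$, $(H_{k'})_{k'\ne k}$. By the product structure, $\Gamma$ is the mean of a standard Gaussian matrix restricted to $\eta^{-1/2}(A_{k,t}-X)$. So $\Gamma$ is $\mathcal G$-measurable. The next lemma bounds the score in terms of this matrix, which the bucket can choose only through what it knows.

**Lemma 6.1.** *We have $\mathbb E\|\Gamma\|_F^2\le2Rs$ and $\mathbb P(\|\Gamma\|>3\sqrt p)\le e^{-p/2}$. For every $\theta\in\mathbb R^J$,*
$$\|W_{k,t}\theta\|_{L^2}\le\sqrt{3pJ}\,\|\theta\|+\eta^{-1/2}\|\Gamma^\top XU\theta\|_{L^2}.$$

*Proof.* For any event $A$, Jensen's inequality applied to the Gaussian Laplace transform gives $\|\mathbb E[H\mid A]\|_F^2\le2\log(1/\mathbb P(A))$. Given all the variables other than $H$, the transcript is determined by the at most $Rs$ bits sent by bucket $k$. Averaging over these at most $2^{Rs}$ events proves the first claim. The second follows from $\mathbb Ee^{z\|\Gamma\|}\le\mathbb Ee^{z\|H\|}\le e^{2z\sqrt p+z^2/2}$ for $z>0$.

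Let $Q$ project onto the column space of $U$, and put $Q^\perp:=I-Q$. Given $U$, the vector $-S_k\theta$ is a centered sum of $N$ iid terms $x\langle x,U\theta\rangle$. Hence $\mathbb E\|QS_k\theta\|^2\le3NJ\|\theta\|^2$, which bounds $QW_{k,t}\theta$.

For the other part, $Q^\perp S_k\theta=-Q^\perp X^\top XU\theta$. Given $U$, the matrices $XQ^\perp$ and $HQ^\perp$ are iid Gaussian and independent of $(XQ,HQ)$. So $(X-\eta^{-1/2}H)Q^\perp$ is uncorrelated with $(X+\sqrt\eta H)Q^\perp$. Given $U$, it is thus centered and independent of $(XU,m,\tilde X_1,\dots,\tilde X_K)$. We may therefore replace $Q^\perp X^\top$ by $\eta^{-1/2}Q^\perp H^\top$ inside the conditional expectation:
$$Q^\perp W_{k,t}\theta=-\eta^{-1/2}Q^\perp\,\mathbb E[H^\top XU\theta\mid U,m,\Pi_t]=-\eta^{-1/2}Q^\perp\,\mathbb E[\Gamma^\top XU\theta\mid U,m,\Pi_t].$$
The second equality is the tower property. Jensen's inequality concludes. ∎

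Next we bound how well the bucket can align $\Gamma$ with $XU\theta$. Put $\rho_1:=((1+2\eta)\alpha)^{-1/2}$, so that $\rho<\rho_1<\lim a^{-1/2}$.

**Lemma 6.2.** *For every $\theta\in\mathbb R^J$,*
$$\|\Gamma^\top XU\theta\|_{L^2}\lesssim\sqrt s\,\|\theta\|+p\sum_{j\ge1}\rho_1^{-j}\,\mathcal I_{t-1}(\Delta^j\theta).$$

*Proof.* **STEP 1: Integration by parts.** Given $\mathcal G$, the density of $U$ is proportional to the Gaussian density (8) times
$$e^{-p\|m-Uv\|^2/2}\prod_{k'\ne k}\ell_{k',t-1}(U).$$
The logarithmic gradient of this extra factor is $V:=W_0+\sum_{k'\ne k}W_{k',t-1}$. Denote its columns by $V_i$. By the orthogonality used in (10),
$$\|V\theta'\|_{L^2}\le p\,\mathcal I_{t-1}(\theta')\qquad\text{for all }\theta'\in\mathbb R^J.\tag{11}$$

The matrix $T:=\Gamma^\top X$ is $\mathcal G$-measurable. Integrating by parts in $u_i$ against the field $\theta_iC_iT^\top TU\theta$ gives
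$$\mathbb E\big[\langle C_i^{-1}u_i-V_i,\ \theta_iC_iT^\top TU\theta\rangle\mid\mathcal G\big]=\theta_i^2\operatorname{tr}(TC_iT^\top)\le\theta_i^2\|\Gamma\|_F^2,$$
because $XC_iX^\top\preceq I$. Sum over $i$, and put $Z:=\sum_i\theta_iTC_iV_i$. By Lemma 6.1,
$$\mathbb E\|TU\theta\|^2\le2Rs\|\theta\|^2+\mathbb E\langle Z,TU\theta\rangle .$$
Consequently,
$$\|TU\theta\|_{L^2}\le\sqrt{2Rs}\,\|\theta\|+\|Z\|_{L^2}.\tag{12}$$

**STEP 2: Resolvent expansion.** By the definition of $\lambda_i$,
$$\frac1{z+\lambda_i}=\phi(z,\delta_i),\qquad\phi(z,\delta):=\frac\delta{1-(1+a-z)\delta+a\delta^2}.$$
For $z\in[(1-\sqrt a)^2,(1+\sqrt a)^2]$, both poles in $\delta$ have modulus $a^{-1/2}$. So, for $z$ in a neighborhood $\mathcal Z$ of this interval of small fixed width, $\phi(z,\cdot)$ is analytic and uniformly bounded on $|\delta|\le\rho_1$. Cauchy's estimates give
$$\phi(z,\delta)=\sum_{j\ge1}\phi_j(z)\delta^j,\qquad|\phi_j(z)|\lesssim\rho_1^{-j}\quad(z\in\mathcal Z).$$

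We have $Q^\perp\preceq(I+UU^\top)^{-1}\preceq I$. Given $U$, the matrix $XX^\top$ therefore lies between two standard $N\times N$ Wishart matrices with $p-J$ and $p$ degrees of freedom. For $p'\ge N$, the singular values of an $N\times p'$ standard Gaussian matrix lie within $\sqrt N+z$ of $\sqrt{p'}$ with probability at least $1-2e^{-z^2/2}$ [5, Theorem II.13]. So, outside an event of probability $e^{-cp}$, the spectrum of $XX^\top/q$ lies in $\mathcal Z$ and $\|\Gamma\|\le3\sqrt p$.

Outside that event, the identity $XC_i=(XX^\top+q\lambda_iI)^{-1}X$ gives
$$Z=\frac1q\sum_{j\ge1}\Gamma^\top\phi_j(XX^\top/q)\,X\,V\Delta^j\theta,\qquad\text{so}\qquad\|Z\|\lesssim\sum_{j\ge1}\rho_1^{-j}\|V\Delta^j\theta\| .$$
The exceptional event contributes at most $e^{-cp}\|\theta\|$ to $\|Z\|_{L^2}$. This follows from Hölder's inequality, since $\|C_i\|\lesssim1/p$ and the moments of $\|\Gamma\|$, $\|X\|$ and $\|V\|_F$ are polynomial in $p$. Now apply (11) and (12). ∎

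Since $pJ\le s$, combining (10) with Lemmas 6.1 and 6.2 gives the recursion.

**Proposition 6.3 (Information recursion).** *For $1\le t\le R$ and every $\theta\in\mathbb R^J$,*
$$\mathcal I_t(\theta)\le|\langle v,\theta\rangle|+C\sqrt K\Big(\frac{\sqrt s}p\|\theta\|+\sum_{j\ge1}\rho_1^{-j}\,\mathcal I_{t-1}(\Delta^j\theta)\Big).$$

### 6.3 Proof of Theorem 1.1

**LOWER BOUND.** Take $\theta_i:=\sqrt J\,c_i$. Lemma 2.3 gives
$$\|\theta\|\le2\sqrt J,\qquad\|\Lambda\theta\|\le2\sqrt J,\qquad|\langle v,\Delta^j\theta\rangle|\lesssim\varepsilon\rho^j,\qquad\langle\psi,\theta\rangle\ge\tfrac12\varepsilon^{\gamma_\eta}.\tag{13}$$
Let $\iota_t:=\sup_{j\ge0}\rho^{-j}\mathcal I_t(\Delta^j\theta)$. Then $\iota_0\lesssim\varepsilon$. By (2), $\sqrt s/p\le\varepsilon$. Apply Proposition 6.3 to each $\Delta^j\theta$, and use $\sum_j(\rho/\rho_1)^j<\infty$. This gives
$$\iota_t\lesssim\sqrt K\,(\iota_{t-1}+\varepsilon\sqrt J).$$
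After $R$ steps,
$$\mathcal I_R(\theta)\le\iota_R\lesssim K^{R/2}\varepsilon\sqrt J=\sqrt J.\tag{14}$$

We finish with the van Trees argument. The logarithmic gradient of the posterior density of $U$ given $(m,\Pi_R)$ is
$$W:=\nabla\log\pi(U)+W_0+\sum_kW_{k,R},\qquad\nabla\log\pi(U)=-NU(I+G)^{-1}-qU\Lambda .$$
By (13), (14) and Lemma 5.1, $\|W\theta\|_{L^2}\lesssim p\sqrt J$. Integration by parts gives $\mathbb E[W\mid m,\Pi_R]=0$ and $\mathbb E\langle U\psi,W\theta\rangle=-p\langle\psi,\theta\rangle$. So every square-integrable output $\hat u$ satisfies
$$p\langle\psi,\theta\rangle=\mathbb E\langle\hat u-U\psi,W\theta\rangle\lesssim p\sqrt J\,\|\hat u-U\psi\|_{L^2}.$$
Hence $\mathcal B\gtrsim K^{-R\gamma_\eta}/J$. Since $K^R\le p$ and $\gamma_\eta<1$, the term $J^2/p$ in Lemma 5.2 is negligible. We obtain
$$\mathcal R_R\gtrsim K^{-R\gamma_\eta}/\log K.\tag{15}$$
By Lemma 2.1, $\gamma_\eta\to\gamma$ as $\eta\to0$.

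The classical minimax bound for the Gaussian linear model with $\Sigma=I$ and unit noise gives $\mathcal R_R\gtrsim p/n\asymp1/K$. Together with (15), this proves the lower bound.

**UPPER BOUND.** Apply Theorem 4.1, noting that $\log p=K^{o(1)}$ and that the loss is always at most $4$. If $R\gamma\le1$, let $\gamma'\uparrow\gamma$. If $R\gamma>1$, choose $\gamma'\in(1/R,\gamma)$, which gives $\mathcal R_R\lesssim1/K$. ∎

## 7 Appendix

### 7.1 Proof of Lemma 2.1

The map $w=(1-z)/\rho$ sends the domain to the unit disc slit along $[0,\omega]$. Continue $\Phi_\omega$ from $(\omega,1)$ to the upper half-disc. We examine $\operatorname{Re}\Phi_\omega$ on the boundary of the half-disc.

- On $(0,\omega)$ the integrand is imaginary, so $\operatorname{Re}\Phi_\omega=0$.
- On the unit circle, $t(t-\omega)(1-\omega t)=t^2|1-\omega t|^2$. So $d\Phi_\omega$ is imaginary there, and $\operatorname{Re}\Phi_\omega=\Phi_\omega(1)$.
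- On $(-1,0)$ and $(\omega,1)$ the integrand is real, so the normal derivative of $\operatorname{Re}\Phi_\omega$ vanishes.

By reflection, $\operatorname{Re}\Phi_\omega/\Phi_\omega(1)$ solves the Dirichlet problem that defines $h_\rho$. ∎

### 7.2 Proof of Lemma 2.2

Choose $\rho>1/\sqrt\alpha$ with $h:=h_\rho(0)>\gamma'$, and use the variable $w$ above. Extended by $1$ on the slit, $1-h_\rho$ is the Green potential
$$\int\log\Big|\frac{1-tw}{w-t}\Big|\,d\mu(t)$$
of a finite positive measure $\mu$ on $[0,\omega]$ [17, Section II.5].

For each $d$, choose $t_1,\dots,t_d\in[0,\omega]$ so that their empirical measures converge weakly to $\mu/|\mu|$. Put
$$\mathsf B_d(w):=\prod_i\frac{w-t_i}{1-t_iw},\qquad\beta:=e^{d/|\mu|}.$$
On the unit circle, $|\mathsf B_d|=1$. As $d\to\infty$, weak convergence gives $|\mathsf B_d(1/\rho)|=\beta^{-(1-h)+o(1)}$. Lower semicontinuity of the kernel (the principle of descent) gives $\max_{[0,\omega]}|\mathsf B_d|\le\beta^{-1+o(1)}$.

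For large $d$, the function $\mathsf B_d/\mathsf B_d(1/\rho)$ therefore satisfies both required bounds strictly. It is analytic near the closed disc and has real Taylor coefficients. A Taylor polynomial of high degree, normalized to equal $1$ at $w=1/\rho$, is the required $f$. ∎

### 7.3 Proof of Lemma 2.3

Put $h:=h_\rho(-\eta)$ and $d:=2+\lceil\log_\rho(1/\varepsilon)\rceil$. For every polynomial $P$, subharmonicity of $\log|P|$ gives
$$\varepsilon^h|P(-\eta)|\le\|P\|_E^{1-h}(\varepsilon\|P\|_\rho)^h\le\|P\|_E+\varepsilon\|P\|_\rho .$$
Consider the functional $P\mapsto\varepsilon^hP(-\eta)$ on real polynomials of degree at most $d$. By Hahn–Banach, it is the sum of a functional dominated by $\|\cdot\|_E$ and one dominated by $\varepsilon\|\cdot\|_\rho$. By Carathéodory's theorem, the first is $P\mapsto\sum_i\nu_iP(z_i)$, with at most $d+2$ points $z_i\in E$ and $\sum_i|\nu_i|\le1$. Thus
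$$\Big|\sum_i\nu_iP(z_i)-\varepsilon^hP(-\eta)\Big|\le\varepsilon\|P\|_\rho\qquad(\deg P\le d).$$

Set $\delta_i:=1-z_i$ and $c_i:=\nu_i\delta_i(z_i+\eta)$, and drop any node with $\delta_i=0$. The first claim is immediate.

For the second claim, if $j+2\le d$, take $P=(1-z)^{j+1}(z+\eta)$. If $j+2>d$, the sum is at most $2\le2\varepsilon\rho^{j+2}$.

For the third claim, take $P=(1-z)^2$. The sum in question is $\sum_i\nu_i\delta_i^2\ge\varepsilon^h-\varepsilon\rho^2$. Since $h<1$, this is at least $\varepsilon^h/2$ for small $\varepsilon$. ∎

### 7.4 Proof of Lemma 3.1

Let $\varphi(z):=\min\{1,|z|/(40r)\}$ and $Z:=\sup_uK^{-1}\sum_k\varphi(\langle u,Y_k\rangle)$. Symmetrization and contraction give $\mathbb EZ\le2r/(40r)=1/20$. By the bounded differences inequality, $Z\le1/10$ with probability at least $1-e^{-K/200}$. ∎

### 7.5 Proof of Lemma 3.2

**Diagonal terms.** Let $A\succeq0$ be real, and let $\zeta\sim\mathcal N(0,A)$ be independent of $w$. Then
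$$3\,\mathbb E(w^\top Aw)^2=\mathbb E\langle w,\zeta\rangle^4\le L^4\big((\operatorname{tr}A)^2+2\|A\|_F^2\big)\le L^4(\operatorname{tr}A+\|A\|)^2.\tag{16}$$
Take $A:=\operatorname{Re}\mathbb EF_iF_i^*$. Since $F_i$ is independent of $w_i$, Cauchy–Schwarz and (16), applied to $I$ and to $A$, give
$$\mathbb E\|D_iF_i\|^2\le\mathbb E\big[\|w\|^2\,w^\top Aw\big]\le\frac{L^4}3(p+1)\big(\mathsf T(F_i)+\mathsf O(F_i)\big).$$

**Cross terms.** Let $\mathbb E_i$ integrate out $Z_i$. For $i\ne j$, put $F_{ij}:=F_i-\mathbb E_jF_i$. Since $\mathbb E_i[D_iF_i]=0$ and $\mathbb E_j[D_jF_j]=0$,
$$\mathbb E\langle D_iF_i,D_jF_j\rangle=\mathbb E\langle D_iF_{ij},D_jF_{ji}\rangle=\mathbb E\big[\langle w_i,w_j\rangle\,\overline{w_i^\top F_{ij}}\;w_j^\top F_{ji}\big].$$
In the last step, the terms coming from $-I$ vanish because $\mathbb E_jF_{ij}=\mathbb E_iF_{ji}=0$. When $w_i,w_j\ne0$,
$$|w_i^\top F_{ij}|\,|w_j^\top F_{ji}|\le\frac{\|w_i\|}{2\|w_j\|}|w_i^\top F_{ij}|^2+\frac{\|w_j\|}{2\|w_i\|}|w_j^\top F_{ji}|^2 .$$
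By Hölder's inequality and $\mathbb E\|w\|^4\le L^4p^2$,
$$\mathbb E_i\Big[\frac{|\langle w_i,w_j\rangle|}{\|w_j\|}\,\|w_i\|\,|w_i^\top F_{ij}|^2\Big]\le L^4\sqrt p\,\|F_{ij}\|^2 .$$
So the cross terms sum to at most $L^4\sqrt p\sum_{i\ne j}\mathsf T(F_{ij})$. The Hoeffding decomposition of $F_i$ has degree at most $d$, so $\sum_j\mathsf T(F_{ij})\le d\,\mathsf T(F_i)$. This proves the first bound.

**Second bound.** For a unit $u\in\mathbb C^p$, let $\phi_i:=u^*D_iF_i$. Every Hoeffding component of $\phi_i$ involves $Z_i$ and at most $d$ other variables. So each component of $\sum_i\phi_i$ receives at most $d+1$ contributions, and $\mathbb E|\sum_i\phi_i|^2\le(d+1)\sum_i\mathbb E|\phi_i|^2$. Finally,
$$\mathbb E|\phi_i|^2\le\mathbb E\big[|u^*w_i|^2|w_i^\top F_i|^2\big]\le L^4\,\mathsf T(F_i).$$
Here and above, the $L^4$–$L^2$ bound extends to complex vectors by Minkowski's inequality. ∎

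### 7.6 Proof of Proposition 3.3

Label the points of the bucket $1,\dots,B$, and put $w_i:=\Sigma^{-1/2}x_i$. For $|z-1|=\rho$, let $\mathsf R_z:=(zI-\Sigma)^{-1}$. Every $\lambda\in E$ satisfies $|z-\lambda|\ge\rho-(1-\lambda)\ge\rho\lambda$. Hence $\|\Sigma\mathsf R_z\|\le1/\rho$.

For $\mathcal A\subset\{1,\dots,B\}$, define
$$F_0(\mathcal A):=\frac1{|\mathcal A|}\sum_{i\in\mathcal A}\Sigma^{-1/2}g_i,\qquad F_l(\mathcal A):=\frac1{|\mathcal A|}\sum_{i\in\mathcal A}D_i\,\Sigma\mathsf R_z\,F_{l-1}(\mathcal A\setminus\{i\}),$$
and write $F_l$ when $\mathcal A$ is the whole bucket.

Expanding $\mathsf R_z$ at infinity shows that, for any matrices $A_1,\dots,A_l$,
$$\sum_{j_0+\dots+j_l=j-l}\Sigma^{j_l}A_l\Sigma^{j_{l-1}}\cdots A_1\Sigma^{j_0}=\frac1{2\pi\mathrm i}\oint z^j\,\mathsf R_zA_l\mathsf R_z\cdots A_1\mathsf R_z\,dz .$$
Both sides vanish if $l>j$. Substitute $x_ix_i^\top=\Sigma+\Sigma^{1/2}D_i\Sigma^{1/2}$ in $Y_k[P,g]$ and expand. A subtuple of a uniform tuple of distinct indices is again uniform. Therefore
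$$Y_k[P,g]=\frac1{2\pi\mathrm i}\oint_{|z-1|=\rho}P(z)\,\mathsf R_z\Sigma^{1/2}\sum_{l=0}^dF_l\,dz.\tag{17}$$

All index sets that occur have at least $B-d$ elements. Put $\Psi:=\mathsf T+\mathsf O$. Then $\Psi(F_0(\mathcal A))\lesssim\sigma^2$ and $\mathsf O(F_0-\mathbb EF_0)\lesssim\sigma^2/p$. Since $d=o(\sqrt p)$, Lemma 3.2 gives
$$\Psi(F_l(\mathcal A))\le\frac{L^4(p/3+o(p))}{(B-d)\rho^2}\max_i\Psi(F_{l-1}(\mathcal A\setminus\{i\})).$$
The prefactor tends to $1/(\alpha\rho^2)<1$. So $\Psi(F_l(\mathcal A))\lesssim\sigma^2\vartheta^l$ for a fix $\vartheta<1$. The second bound of Lemma 3.2 then yields
$$\mathsf O(F_l)\lesssim(l+1)\vartheta^{l-1}\sigma^2/p\qquad(l\ge1).$$
These $F_l$ are centered, and $\mathsf O^{1/2}$ is a norm. Subtracting the mean in (17) and summing over $l$ gives $\mathsf O(Y_k-\mathbb EY_k)^{1/2}\lesssim\sigma\|P\|_\rho/\sqrt p$. ∎
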